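\documentclass[11pt,a4paper,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{mathtools,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,textwidth=138mm,textheight=223mm,centering]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Unif}{\operatorname{Unif}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\sgn}{\operatorname{sgn}}

\title[Dimension comparison, one observation at a time]
      {Dimension comparison for Student's statistic,\\ one observation at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
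Let $q_n(r)$ be the probability that the squared self-normalized sum of $n$
independent centered uniform variables exceeds $r$. Lenzi found the leading
term of $q_{n-k}(r_n)-q_n(r_n)$ at $r_n=3+\lambda/n$, uniformly for $k/n$
bounded away from one, by subtracting two Edgeworth expansions with remainder
$o(n^{-3})$. We give a short elementary proof of the full theorem that uses no
Edgeworth theorem. Samples of sizes $n$ and $n+1$ are compared directly through
their conditional characteristic functions. Near $r=3$ the law of large numbers
supplies all the constants, and the theorem follows by telescoping. The proof
applies to every symmetric bounded density of compact support, so it also
yields Lenzi's fixed smooth unimodal parent whose Student tail exceeds the
uniform one.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

Consider a sample $X_1,\ldots,X_n$ from a law $F$ with a density symmetric
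about zero, and put
\begin{equation}
V_n=\sum_{i=1}^nX_i^2,
\qquad
Z_n=\frac{X_1+\cdots+X_n}{\sqrt{V_n}},
\qquad
q_n^F(r)=\Pp\{Z_n^2>r\}.
\label{eq:def}
\end{equation}
Student's statistic satisfies $T_n^2=(n-1)Z_n^2/(n-Z_n^2)$. For $0<r<n$,
therefore, $q_n^F(r)$ is the size of the two-sided $t$ test whose squared
critical value is $(n-1)r/(n-r)$. It does not depend on the scale of $F$. We
drop the superscript when $F$ is a centered uniform law. As usual, $\phi$ and
$\bar\Phi$ are the standard normal density and upper tail.

Among symmetric unimodal parents, the uniform law gives the largest size at
remote critical values \citep{benjamini1983}. Coverage over this class was
studied by \citet{basu1995}, and \citet{hendriks2006} proposed calibrating the
test by the uniform law at all levels below $\alpha_0=2\bar\Phi(\sqrt3)$.
\citet{lenzi2026} showed that this calibration fails just below $\alpha_0$. The
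main theorem of that paper compares two dimensions at the boundary
$r_n=3+\lambda/n$:
\begin{equation}
\frac{n^3}{k}\{q_{n-k}(r_n)-q_n(r_n)\}=H_{k/n}(\lambda)+o(1),
\label{eq:intro}
\end{equation}
with an explicit function $H$, uniformly for $k/n$ bounded away from one.

For $k=1$ the difference in (\ref{eq:intro}) has order $n^{-3}$. Lenzi expands
the two tails separately, and so needs each of them up to $o(n^{-3})$. This is
obtained from the theorem of \citet{bhattacharyaGhosh1978} on smooth functions
of multivariate means, taken to six correction terms. One must then show that
the half-integer terms vanish and expand expectations of ratios to identify
the coefficients. The expansions of \citet{hall1987} and
\citet[Theorem~1.1]{beckedorf2022} are other possible inputs, and they too have
substantial proofs. We know of no earlier proof of (\ref{eq:intro}) that avoids
such a theorem.

Here we subtract before expanding. Appending an observation changes each
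normalized power sum $V_n^{-j}\sum_iX_i^{2j}$ by a relative amount $O(n^{-1})$,
outside an exponentially unlikely event. The Taylor remainders thus gain a
factor $n^{-1}$ before any expectation is taken, and no third-order term has to
be constructed. Three terms remain, and near $r=3$ each is needed only to
leading order. The law of large numbers then gives
\begin{equation}
q_n(r)-q_{n+1}(r)=\{a+o(1)\}\frac{r-3}{n^2}+\frac{2b+o(1)}{n^3}
\qquad(n\to\infty,\ r\to3),
\label{eq:introstep}
\end{equation}
with explicit $a<0<b$, and (\ref{eq:intro}) is the sum of these increments.
Apart from calculus, the proof uses the law of large numbers, the central limit
theorem, the Riemann--Lebesgue lemma and Hoeffding's inequality.

Several ingredients come from earlier work. Conditioning on the magnitudes of
the observations was used by \citet{efron1969} and \citet{hall1987}. The
resulting product of cosines is central in \citet{beckedorf2022}, and
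\citet{lenzi2026} expands it in the same power sums to identify coefficients
formally. Bounding high frequencies by the expected modulus of a conditional
characteristic function is also a step in \citet{hall1987} and
\citet{beckedorf2022}. Comparing nearby sample sizes and summing is the idea of
the general expansion scheme of \citet{gotze1985}; see also \citet{gotze2015}.
No result of these papers is assumed. Our contribution is the direct derivation
of (\ref{eq:introstep}).

Section~\ref{sec:inversion} proves an inversion formula.
Section~\ref{sec:dimension} proves the dimension comparison and deduces the
existence of the fixed parent. The moment inequalities, the fixed-confidence
expansion and the case $n=6$ in \citet{lenzi2026} are separate results and are
not treated here.

\section{Tail probabilities and cosine products}\label{sec:inversion}

From now on $X_1,X_2,\ldots$ are independent with a common law $F$ that has a
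symmetric bounded density $f$ of compact support. We rescale so that
$|X_i|\le1$, and write
\[
\sigma^2=\E X_1^2,
\qquad
\beta_j=\E X_1^{2j}/\sigma^{2j}.
\]
Constants, including those implied by $O(\cdot)$, may depend on $F$. Given the
magnitudes of the observations, their signs are independent and fair. Hence
\begin{equation}
\E\cos(tZ_n)=\E\Psi_n(t),
\qquad
\Psi_n(t)=\prod_{i=1}^n\cos\frac{tX_i}{\sqrt{V_n}}.
\label{eq:product}
\end{equation}

\begin{lemma}[truncated inversion]\label{lem:inversion}
There is a constant $c>0$ such that, uniformly for $n\ge2$, $1\le L\le\sqrt n$
and $2\le r\le4$, with $x=\sqrt r$,
\begin{equation}
1-q_n^F(r)=\frac2\pi\,\E\int_0^L\Psi_n(t)\frac{\sin tx}{t}\,dt
+O\bigl(\sqrt n\,e^{-cL^2}\bigr).
\label{eq:inversion}
\end{equation}
\end{lemma}

\begin{proof}
We first truncate at a larger point $M\ge L$. The difference between
$\int_0^yu^{-1}\sin u\,du$ and $(\pi/2)\sgn y$ is both $O(1)$ and
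$O(|y|^{-1})$, so it is $O(|y|^{-1/3})$. Taking $y=M(x\pm|z|)$ gives, for
$|z|\ne x$,
\begin{equation}
\frac2\pi\int_0^M\cos(tz)\frac{\sin tx}{t}\,dt
=\one_{\{|z|<x\}}+O\Bigl(M^{-1/3}\bigl||z|-x\bigr|^{-1/3}\Bigr).
\label{eq:dirichlet}
\end{equation}
Let $Q=(\sum_iX_i)^2-rV_n=V_n(Z_n^2-x^2)$. Since $V_n\le n$ and
$|Z_n|\le\sqrt n$, we have $|Q|\le3n^{3/2}\bigl||Z_n|-x\bigr|$. Also
$Q=(1-r)(X_1-\zeta_1)(X_1-\zeta_2)$, where the complex roots depend only on $r$
and $X_2,\ldots,X_n$. By the Cauchy--Schwarz inequality in $X_1$,
\[
\E|Q|^{-1/3}\le\sup_{\zeta\in\mathbb C}\E|X_1-\zeta|^{-2/3}
\le1+6\lVert f\rVert_\infty .
\]
In particular $|Z_n|\ne x$ almost surely. Averaging (\ref{eq:dirichlet}) over
$z=Z_n$ now yields
\begin{equation}
1-q_n^F(r)=\frac2\pi\,\E\int_0^M\Psi_n(t)\frac{\sin tx}{t}\,dt
+O\bigl(\sqrt n\,M^{-1/3}\bigr).
\label{eq:long}
\end{equation}

It remains to remove the range $L\le t\le M$. The continuous function
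$\E\cos^2(sX_1)$ equals $1-\sigma^2s^2+O(s^4)$ near zero, is less than one for
$s>0$, and tends to $1/2$ by the Riemann--Lebesgue lemma. So
$\E|\cos(sX_1)|\le\exp\{-8c\min(s^2,1)\}$ for some $c>0$, and
\[
\{\E|\cos(sX_1)|\}^{n-1}\le e^{-4cL^2}
\qquad(s\ge L/\sqrt n).
\]
The substitution $t=s\sqrt{V_n}$ preserves $dt/t$ and makes the factors of
$\Psi_n$ independent. Because $X_1^2\le V_n\le n$, the new range lies in
$L/\sqrt n\le s\le M/|X_1|$. Bounding the first factor by one, we obtain
\begin{equation}
\begin{split}
\E\int_L^M|\Psi_n(t)|\frac{dt}{t}
&\le\int_{L/\sqrt n}^\infty
\Pp\{|X_1|\le M/s\}\,\{\E|\cos(sX_1)|\}^{n-1}\frac{ds}{s}\\
&\le2\lVert f\rVert_\infty\frac{M\sqrt n}{L}\,e^{-4cL^2}.
\end{split}
\label{eq:middle}
\end{equation}
Take $M=Le^{3cL^2}$ in (\ref{eq:long}) and (\ref{eq:middle}).
\end{proof}

\section{Dimension comparison near $r=3$}\label{sec:dimension}

Define
\begin{equation}
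a_F=-\sqrt3\phi(\sqrt3)\,\frac{\beta_2}{6},
\qquad
b_F=\sqrt3\phi(\sqrt3)\left(\frac{\beta_2^2}{3}-\frac{4\beta_3}{15}\right).
\label{eq:abF}
\end{equation}
A centered uniform law has $\beta_2=9/5$ and $\beta_3=27/7$, and its constants
are
\begin{equation}
a=-\frac{3\sqrt3\phi(\sqrt3)}{10},
\qquad
b=\frac{9\sqrt3\phi(\sqrt3)}{175}.
\label{eq:ab}
\end{equation}
The following is Theorem~3.1 of \citet{lenzi2026}.

\begin{theorem}[dimension comparison]\label{thm:main}
For $\lambda\in\R$ and $0\le\delta<1$, set
\[
r_n=3+\frac\lambda n,
\qquad
H_\delta(\lambda)=\frac{a\lambda}{1-\delta}+\frac{b(2-\delta)}{(1-\delta)^2}.
\]
Locally uniformly in $\lambda$, one has
\begin{equation}
q_n(r_n)=\alpha_0-\frac{\phi(\sqrt3)\lambda}{\sqrt3\,n}+O(n^{-2})
\label{eq:level}
\end{equation}
and, for each $\gamma_0\in(0,1)$,
\begin{equation}
\sup_{1\le k\le(1-\gamma_0)n}
\left|\frac{n^3}{k}\{q_{n-k}(r_n)-q_n(r_n)\}-H_{k/n}(\lambda)\right|
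\longrightarrow0.
\label{eq:main}
\end{equation}
The function $H_\delta$ vanishes only at
\[
\lambda_c(\delta)=\frac6{35}\,\frac{2-\delta}{1-\delta}.
\]
If $1\le k_n<n$ and $k_n/n\to\delta<1$, then for all large $n$ the difference
$q_{n-k_n}(r_n)-q_n(r_n)$ is positive when $\lambda<\lambda_c(\delta)$ and
negative when $\lambda>\lambda_c(\delta)$.
\end{theorem}

\subsection{Adding one observation}

\begin{lemma}[consecutive dimensions]\label{lem:step}
As $n\to\infty$ and $r\to3$, with no relation between the two rates,
\begin{equation}
q_n^F(r)-q_{n+1}^F(r)
=\{a_F+o(1)\}\frac{r-3}{n^2}+\frac{2b_F+o(1)}{n^3}.
\label{eq:step}
\end{equation}
\end{lemma}

\begin{proof}
Let $G_n=\{V_n\ge n\sigma^2/2\}$. By the inequality of \citet{hoeffding1963},
an average of $n$ independent variables with values in $[0,1]$ falls at least
$u>0$ below its mean with probability at most $e^{-2nu^2}$. Thus
$\Pp(G_n^c)\le e^{-n\sigma^4/2}$. All pathwise estimates below are made on
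$G_n$, with nonrandom constants.

\smallskip
\emph{Power sums.}
Put $A_j=V_n^{-j}\sum_{i\le n}X_i^{2j}$, $w=X_{n+1}^2/V_n$ and
$h=2/(n\sigma^2)$. Then $X_i^2/V_n\le h$ for $i\le n+1$, so $w\le h$ and
$A_j\le h^{j-1}$. When $X_{n+1}$ joins the sample, $A_j$ changes by
\[
\Delta_j=\frac{A_j+w^j}{(1+w)^j}-A_j .
\]
Here $A_1=1$ and $\Delta_1=0$. From $1-jw\le(1+w)^{-j}\le1$ and
$(1+w)^{-j}=1-jw+O(j^2w^2)$ we get
\begin{equation}
|\Delta_j|\le jh^j\quad(j\ge2),
\qquad
\Delta_j=w^j-jwA_j+O(n^{-j-1})\quad(j=2,3).
\label{eq:delta}
\end{equation}
By the law of large numbers, almost surely $\one_{G_n}\to1$, and for fixed $j$
both $n^{j-1}A_j$ and $\E\{(nw)^j\mid X_1,\ldots,X_n\}$ tend to $\beta_j$. They
are bounded on $G_n$, and $\beta_1=1$. Bounded convergence therefore gives
\begin{equation}
\begin{gathered}
n^2\E(\Delta_2;G_n)\to-\beta_2,
\qquad
n^3\E(\Delta_3;G_n)\to-2\beta_3,\\
n^3\E(A_2\Delta_2;G_n)\to-\beta_2^2 .
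\end{gathered}
\label{eq:limits}
\end{equation}

\smallskip
\emph{Cosine products.}
Let $0\le t\le L=n^{1/4}$, with $n$ so large that $hL^2\le1/2$. The series
$\log\cos u=-u^2/2-u^4/12-u^6/45-\cdots$ has radius of convergence $\pi/2>1$,
so its coefficients are bounded. Apply it to every factor of $\Psi_n$ and
$\Psi_{n+1}$. The bounds $A_j\le h^{j-1}$ and $|\Delta_j|\le jh^j$ show that
\begin{align*}
\log\{e^{t^2/2}\Psi_n(t)\}&=-\frac{t^4}{12}A_2+O(t^6n^{-2}),\\
\log\frac{\Psi_{n+1}(t)}{\Psi_n(t)}
&=-\frac{t^4}{12}\Delta_2-\frac{t^6}{45}\Delta_3+O(t^8n^{-4}).
\end{align*}
These logarithms are $O(t^4n^{-1})$ and $O(t^4n^{-2})$ respectively. Both are
bounded, so $e^y=1+y+O(y^2)$ applies to each. Multiplying $\Psi_n$ by
$\Psi_{n+1}/\Psi_n-1$, we find
\begin{equation}
\begin{split}
\Psi_{n+1}(t)-\Psi_n(t)=e^{-t^2/2}\biggl\{
&-\frac{t^4}{12}\Delta_2-\frac{t^6}{45}\Delta_3
+\frac{t^8}{144}A_2\Delta_2\\
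&+O\left(\frac{t^8+t^{12}}{n^4}\right)\biggr\}.
\end{split}
\label{eq:difference}
\end{equation}

\smallskip
\emph{Inversion.}
Let $2\le r\le4$ and $x=\sqrt r$. Use Lemma~\ref{lem:inversion} in dimensions
$n$ and $n+1$ with the same $L=n^{1/4}$. The integrands are bounded by $2$, so
discarding $G_n^c$ costs $O\{L\,\Pp(G_n^c)\}$. Hence
\[
q_n^F(r)-q_{n+1}^F(r)
=\frac2\pi\int_0^L\E\{\Psi_{n+1}(t)-\Psi_n(t);G_n\}\frac{\sin tx}{t}\,dt
+O(n^{-4}).
\]
Insert (\ref{eq:difference}). Its remainder contributes $O(n^{-4})$, and the
other three integrals extend to $(0,\infty)$ with error $O(e^{-L^2/4})$.
Differentiating $\pi\phi(x)=\int_0^\infty e^{-t^2/2}\cos(tx)\,dt$ a total of
$2j-1$ times gives
\[
\frac2\pi\int_0^\infty t^{2j}e^{-t^2/2}\frac{\sin tx}{t}\,dt
=2(-1)^{j+1}\He_{2j-1}(x)\phi(x),
\]
where $\He_\ell=(-1)^\ell\phi^{(\ell)}/\phi$ is the Hermite polynomial of
degree $\ell$. Uniformly for $2\le r\le4$, it follows that
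\begin{equation}
\begin{split}
q_n^F(r)-q_{n+1}^F(r)=\phi(x)\biggl\{
&\frac{\He_3(x)}{6}\E(\Delta_2;G_n)-\frac{2\He_5(x)}{45}\E(\Delta_3;G_n)\\
&-\frac{\He_7(x)}{72}\E(A_2\Delta_2;G_n)\biggr\}+O(n^{-4}).
\end{split}
\label{eq:hermite}
\end{equation}
The three expectations do not depend on $r$, and
\[
\He_3(x)=x(r-3),
\qquad
\He_5(\sqrt3)=-6\sqrt3,
\qquad
\He_7(\sqrt3)=48\sqrt3 .
\]
By (\ref{eq:limits}), the first term on the right of (\ref{eq:hermite}) is
$\{a_F+o(1)\}(r-3)/n^2$. The rest, multiplied by $n^3$, tends to
$\sqrt3\phi(\sqrt3)(-8\beta_3/15+2\beta_2^2/3)=2b_F$.
\end{proof}

\subsection{Proof of the dimension comparison}

Write (\ref{eq:step}) in dimension $j$. Replacing $j^{-2}$ by
$j^{-1}-(j+1)^{-1}$ and $2j^{-3}$ by $j^{-2}-(j+1)^{-2}$ changes only the
$o(1)$ terms. Summing over $m\le j<n$ then gives
\begin{equation}
\begin{split}
q_m^F(r)-q_n^F(r)
={}&\{a_F+o(1)\}(r-3)\left(\frac1m-\frac1n\right)\\
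&+\{b_F+o(1)\}\left(\frac1{m^2}-\frac1{n^2}\right).
\end{split}
\label{eq:sum}
\end{equation}
Each $o(1)$ here is a weighted average, with positive weights, of the
corresponding errors in dimensions $j\ge m$. It therefore tends to zero as
$m\to\infty$ and $r\to3$, uniformly in $n>m$.

Let $F$ be uniform, and take $r=r_n$, $m=n-k\ge\gamma_0n$ and $\delta=k/n$.
Multiplied by $n^3/k$, equation (\ref{eq:sum}) reads
\[
\frac{n^3}{k}\{q_{n-k}(r_n)-q_n(r_n)\}
=\{a+o(1)\}\frac{\lambda}{1-\delta}
+\{b+o(1)\}\frac{2-\delta}{(1-\delta)^2},
\]
uniformly in these $k$ and in bounded $\lambda$. Since $1-\delta\ge\gamma_0$,
this is (\ref{eq:main}). As $-b/a=6/35$, we have
$H_\delta(\lambda)=a\{\lambda-\lambda_c(\delta)\}/(1-\delta)$ with $a<0$. This
identifies the zero. The assertion about signs follows from (\ref{eq:main})
with any $\gamma_0<1-\lim k_n/n$, because $H$ is continuous.

Finally, let $n\to\infty$ in (\ref{eq:sum}) with $m$ and $r$ fixed. The central
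limit theorem and the law of large numbers give
$q_n^F(r)\to2\bar\Phi(\sqrt r)$. Taking $r=r_m$, we obtain
\begin{equation}
q_m^F(r_m)=2\bar\Phi(\sqrt{r_m})+\frac{a_F\lambda+b_F+o(1)}{m^2}
\qquad(m\to\infty),
\label{eq:tail}
\end{equation}
locally uniformly in $\lambda$. The smooth function $2\bar\Phi(\sqrt r)$ has
value $\alpha_0$ and derivative $-\phi(\sqrt3)/\sqrt3$ at $r=3$, which proves
(\ref{eq:level}).
\qed

\begin{remark}[limiting regimes]
For $1\le k_n=o(n)$, the scaled difference in (\ref{eq:main}) tends to
$a\lambda+2b$, which vanishes at $\lambda=12/35$. Formula (\ref{eq:sum}) needs
no lower bound on $m/n$. If $m_n\to\infty$ and $m_n/n\to\gamma\in[0,1)$, it
gives
\[
m_n^2\{q_{m_n}(r_n)-q_n(r_n)\}\longrightarrow
a\lambda\gamma(1-\gamma)+b(1-\gamma^2).
\]
This covers both the fixed-fraction limit and the case $\gamma=0$ of
\citet{lenzi2026}.
\end{remark}

\subsection{A fixed smooth parent}

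Lenzi's application to the $t$ test takes its coefficients for nonuniform
parents from \citet{beckedorf2022}. They are already contained in
(\ref{eq:tail}). The construction below follows \citet{lenzi2026}, who credits
the mixture with an atom at zero to Basu.

\begin{corollary}[fixed parent]
For every $\lambda>0$ there are a constant $d>0$ and a law $F$ with a compactly
supported $C^\infty$ density, symmetric and nonincreasing on $[0,\infty)$, such
that
\[
q_n^F(r_n)-q_n(r_n)=\frac{d+o(1)}{n^2}.
\]
Moreover $q_n(r_n)<\alpha_0$ for all large $n$.
\end{corollary}

\begin{proof}
The last claim follows from (\ref{eq:level}). By (\ref{eq:tail}), the displayed
relation holds with $d=(a_F-a)\lambda+b_F-b$, a continuous function of
$(\beta_2,\beta_3)$. We must make it positive. The moments of the mixture
$\gamma\Unif[-1,1]+(1-\gamma)\delta_0$ give $\beta_2=9/(5\gamma)$ and
$\beta_3=27/(7\gamma^2)$. At these values
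\[
d=(\gamma^{-1}-1)\{a\lambda+b(1+\gamma^{-1})\}.
\]
This is positive for every $\gamma\in(0,1)$ with
$\lambda<6(1+\gamma)/(35\gamma)$; fix one. Convolve the mixture with a
symmetric $C^\infty$ density $g$ that is supported on
$[-\varepsilon,\varepsilon]$ and nonincreasing on $[0,\infty)$. The resulting
density $f$ is symmetric, smooth and compactly supported, and
\[
f'(y)=\frac\gamma2\{g(y+1)-g(y-1)\}+(1-\gamma)g'(y)\le0
\qquad(y\ge0).
\]
Its moments tend to those of the mixture as $\varepsilon\downarrow0$, so $d>0$
for some fixed $\varepsilon>0$.
\end{proof}

\end{document}
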